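# Learning Adaptive Stochastic Optimization with Pathwise Bellman Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal stopping, stochastic probing and online allocation are usually posed with independent inputs of known distribution. When the distributions must be learned, the known near-optimal guarantees require small supports, monotonicity, or real-valued inputs whose value functions have simple level sets. The extension to multi-dimensional observations was recently posed as an open problem. We show that none of these conditions is needed. Consider $n$ independent inputs in arbitrary measurable spaces, any reward in $[0,1]$, and $M$ possible action sequences. We prove that $O(\log(M/\delta)/\varepsilon^2)$ samples suffice to learn an $\varepsilon$-optimal adaptive policy, which is optimal up to a constant. Under semi-bandit feedback we obtain regret $\widetilde O(\sqrt{nT\log M})$ for every number of rounds $T$, which is minimax optimal up to logarithms in $n$ and $T$ when $M\ge 2n$. The main tool adapts the Bellman certificates that Lu and Yi introduced for chance-constrained MDPs. It controls the error of one Bellman table along every action sequence, and therefore under every policy.

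## 1 Introduction

In adaptive stochastic optimization, a decision maker inspects independent random inputs one at a time and chooses each action using the values seen so far. The input distributions are often unknown. Guo et al. [11] showed that $\widetilde O(nk/\varepsilon^2)$ samples suffice when each of the $n$ inputs takes at most $k$ values, and that $\widetilde O(n/\varepsilon^2)$ suffice for strongly monotone problems. Agarwal, Ghuge and Nagarajan [1] studied the semi-bandit model, where the problem is played $T$ times and only the inspected inputs are observed. Near-optimal regret bounds are now known in this model under monotonicity assumptions [15, 22].

Without monotonicity, the strongest result we know is due to Harada, Kawase and Sumita [12]. Their regret bound is
$$
\widetilde O\Big(\sqrt{T\textstyle\sum_{i=1}^n\min\{s_i,k_i\}}\Big),
$$
where $k_i$ is the support size of input $i$ and $s_i$ bounds the level-set complexity of its optimistic continuation values. The parameter $s_i$ is defined only for real-valued inputs, and they leave multi-dimensional observations open. Such observations arise, for example, when an arriving request has a value for each of several resources.

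There are two obstacles. First, uniform convergence over policies fails. Suppose one non-atomic input is observed and the policy then chooses reward $0$ or $1$. The policy that chooses $1$ exactly on the sampled points has empirical value one and true value zero. Second, under semi-bandit feedback the number of observations of each input depends on the observations of all the others. Appendix A reviews earlier approaches.

We start from an idea of Lu and Yi [18]. To certify an event that depends on a whole trajectory, they build a Bellman recursion from local confidence statements that are made before any policy is selected. No union bound over policies is then needed. Their local statements are KL balls around transition rows, whose radius grows with the support size. We keep their architecture and use local statements about continuation values instead. This gives three contributions.

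**Pathwise Bellman certificates.** We bound the largest accumulated error of an empirical Bellman table over all action sequences. The bound applies to every policy and does not grow with the number of inputs.

**Optimal learning from samples.** Empirical backward induction is $\varepsilon$-optimal after $64\log(2M/\delta)/\varepsilon^2$ samples. Up to a constant, this is the cost of choosing among $M$ actions with no adaptivity at all.

**Near-optimal semi-bandit learning.** We obtain regret $\widetilde O(\sqrt{T\sum_i(1+d_i)})$, where $d_i$ is a level-set dimension defined on any observation space. It always satisfies $d_i\le\min\{\log_2M,k_i\}$. This answers the question of [12] for problems with finitely many actions, with no regularity assumption on the reward or the distributions.

## 2 Adaptive Stochastic Optimization

The input $X=(X_1,\dots,X_n)$ has an unknown product law $P=P_1\otimes\cdots\otimes P_n$ on arbitrary measurable spaces $\mathcal X_1,\dots,\mathcal X_n$. All functions below are measurable. The learner knows the following objects.

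- There is a finite tree of action sequences with root $o$ and $M\ge2$ leaves. The parent of a node $v$ is $v^-$.
- Each non-root node $v$ either *probes* one input $i(v)$, revealing its value, or probes nothing. No input is probed twice on a path. The set of inputs probed from the root up to and including $v$ is $I(v)$.
- Each internal node $u$ has a nonempty set $A_u(x)$ of admissible children, depending only on $x_{I(u)}$.
- Each leaf $z$ has a reward $R_z(x)\in[0,1]$, depending only on $x_{I(z)}$.

The tree branches on actions only, so $M$ does not count observations. For example, optimal stopping with $n$ inputs has $M=n$.

A policy $\pi$ chooses a child $\pi_u(x)\in A_u(x)$ as a function of $x_{I(u)}$. Let $z_\pi(x)$ be the leaf it reaches, and define
$$
J_P(\pi)=\mathbb E_{X\sim P}\,R_{z_\pi(X)}(X),\qquad J^\star=\max_\pi J_P(\pi).
$$

In the *sample model*, the learner receives $N$ independent draws from $P$ and returns a policy. In the *semi-bandit model*, it plays policies $\pi_1,\dots,\pi_T$ on fresh draws and sees only the inputs it probes. Its regret is
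$$
\mathrm{Reg}(T)=TJ^\star-\mathbb E\sum_{t=1}^TJ_P(\pi_t).
$$
In our bounds, $\widetilde O$ hides powers of $\log(nT)$ only.

For a product law $Q$, write $Q_if(x)=\int f(x_{-i},y)\,Q_i(dy)$. Let $Q_v=Q_{i(v)}$ if $v$ probes an input, and let $Q_v$ be the identity otherwise. Put $\mathrm{Var}_vf=P_vf^2-(P_vf)^2$. Finally, $\mathbb E^\pi\sum_vg_v$ denotes the expectation over $X\sim P$ of the sum of $g_v(X)$ over the non-root nodes that $\pi$ visits.

## 3 Pathwise Bellman Certificates

We first define a Bellman table on the whole input space, including points that were never sampled. We then control its errors along action sequences.

### 3.1 The Bellman Table

**Definition 1 (Bellman table).** For a product law $Q$ and bonuses $b\in[0,\infty)^n$, define $V=V^{Q,b}$ by $V_z=R_z$ at the leaves and
$$
V_u(x)=\max_{v\in A_u(x)}\min\{1,\;Q_vV_v(x)+b_v\}. \tag{1}
$$
Here $b_v=b_{i(v)}$ if $v$ probes an input, and $b_v=0$ otherwise. The *greedy policy* selects the first maximizer in a fixed order.

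**Lemma 1 (Locality and telescoping).**

(a) The function $V^{Q,b}_v$ takes values in $[0,1]$. It depends on $x$ only through $x_{I(v)}$, and on $(Q,b)$ only through $(Q_j,b_j)_{j\notin I(v)}$.

(b) For every policy $\pi$ and all bounded functions $(f_v)$ with $f_o$ constant,
$$
f_o-\mathbb E_{X\sim P}f_{z_\pi(X)}(X)=\mathbb E^\pi\sum_v\big(f_{v^-}-P_vf_v\big). \tag{2}
$$

(c) We have $V_o^{Q,0}=\max_\pi J_Q(\pi)$, and the greedy policy attains the maximum.

Appendix B contains the proof. By part (a), the value after probing input $i$ does not use the samples of input $i$.

### 3.2 Certifying All Paths

Let $\widehat P$ be the product of the empirical marginals of $N\ge2$ samples, and let $\widehat V=V^{\widehat P,0}$.

**Definition 2 (Pathwise certificate).** Fix $\lambda\in(0,1/2]$ and put $\phi(y)=y+\lambda y^2$. Define
$$
\Delta_v=\phi(\widehat P_v\widehat V_v)-P_v\phi(\widehat V_v),\qquad
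\mathcal E=\mathbb E_{X\sim P}\max_{\text{leaves }z}\ \sum_{o\ne v\preceq z}\Delta_v(X),
$$
where the sum runs over the path from the root to $z$.

The curvature of $\phi$ gives each $\Delta_v$ a negative drift proportional to a local variance. This drift absorbs the sampling noise, and it costs only $\lambda$ over the entire path.

**Proposition 1 (Certified value).** With probability at least $1-\delta$,
$$
\mathcal E\le\frac{4\log(M/\delta)}{\lambda\lfloor N/2\rfloor}. \tag{3}
$$
Moreover, for every sample and every policy $\pi$,
$$
J_P(\pi)\ge\widehat V_o-\lambda-\mathcal E-2\,\mathbb E^\pi\sum_v\big(\widehat V_{v^-}-\widehat P_v\widehat V_v\big). \tag{4}
$$

The proof is in Appendix C.

**Why one certificate covers all policies.** Once $X$ is fixed, every policy follows one of $M$ paths. The maximum in $\mathcal E$ is taken separately for each $X$, so it also covers policies chosen after seeing the data. The last term of (4) vanishes for the greedy policy.

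## 4 Learning from Samples

### 4.1 Empirical Backward Induction

**Algorithm 1 (Empirical backward induction).**

1. Form the product $\widehat P$ of the empirical marginals.
2. Return the greedy policy $\widehat\pi$ of $V^{\widehat P,0}$.

The returned policy evaluates (1) at the values it actually observes. Each evaluation is a finite computation. As the example in Section 1 shows, an arbitrary maximizer of $J_{\widehat P}$ would not do.

### 4.2 Sample Complexity Guarantees

The next two theorems are proved in Appendices D and E.

**Theorem 1 (Sample upper bound).** Let $\varepsilon,\delta\in(0,1)$. For every problem in Section 2 and every product law $P$, if
$$
N\ge\frac{64\log(2M/\delta)}{\varepsilon^2},
$$
then $J_P(\widehat\pi)\ge J^\star-\varepsilon$ with probability at least $1-\delta$.

**Theorem 2 (Sample lower bound).** There is a universal $c>0$ with the following property. For every $M\ge2$ there is a problem with at most $M$ leaves such that, for all $\varepsilon,\delta\in(0,1/8]$, any learner that is $\varepsilon$-optimal with probability $1-\delta$ under every $P$ needs $N\ge c\log(M/\delta)/\varepsilon^2$.

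**Comparison with earlier bounds.** Theorem 2 is the classical lower bound for a finite class [2]. Theorem 1 shows that adaptivity adds only a constant factor to it, even though the policy class can have infinite VC dimension. Unlike the bounds of [11], it involves neither supports nor monotonicity. Their $\Omega(nk/\varepsilon^2)$ lower bound places no limit on the number of actions, so there is no conflict.

**The role of independence.** Consider probing $X_1$, guessing a bit $X_2$, and then probing $X_2$. Here $M=2$. With correlated inputs this is classification against all measurable classifiers, which has no distribution-free sample bound.

## 5 Semi-Bandit Learning

### 5.1 Optimistic Planning on Random Halves

The algorithm stores the observations of each input alternately in two *streams*, numbered $0$ and $1$. Let $\widehat P_i^{N,c}$ be the empirical law of the first $N$ entries of stream $c$ of input $i$. Set $\beta=\sqrt{T/n}$.

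**Algorithm 2 (Optimistic planning on random halves).** In each round:

1. Let $m_i$ be the number of observations of input $i$ so far. Let $N_i$ be the largest of $0,1,2,4,\dots$ with $2N_i\le m_i$.
2. Draw a fresh uniform $\sigma\in\{0,1\}^n$.
3. If $N_i\ge1$, set $Q_i=\widehat P_i^{N_i,\sigma_i}$ and $b_i=\beta/N_i$. Otherwise let $Q_i$ be a fixed point mass and set $b_i=1$.
4. Play the greedy policy of $V^{Q,b}$ and store the observations.

### 5.2 Regret Guarantees

For each $i$, fix any set $\mathcal X_i'\subseteq\mathcal X_i$ with $P_i(\mathcal X_i')=1$.

**Definition 3 (Section dimension).** Let $d_i$ be the largest VC dimension of the family
$$
\Big\{\{y\in\mathcal X_i':V^{Q,b}_v(x_{-i},y)\ge r\}\;:\;v\text{ probes }i\Big\}
$$
over all fixed choices of $Q$, $b$, $x$ and $r$. Set $d_i=0$ if no node probes $i$, and put $D=\sum_id_i$.

Only the action sequence varies within one family. The nodes that probe $i$ are pairwise incomparable, so there are at most $M$ of them. Hence $d_i\le\log_2M$ in every problem. Also $d_i\le k_i$ if $P_i$ has $k_i$ support points, and $d_i\le2s$ if the level sets are unions of $s$ intervals.

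The next two theorems are proved in Appendices F and G.

**Theorem 3 (Regret upper bound).** There is a universal $C$ such that the following holds for every problem, every product law and every $T\ge2$. With $\Lambda=\log(4nT)$, Algorithm 2 satisfies
$$
\mathrm{Reg}(T)\le C\sqrt{T\,(D\Lambda^3+n\Lambda^5)}.
$$
In particular, $\mathrm{Reg}(T)=\widetilde O(\sqrt{nT\log M})$.

**Theorem 4 (Regret lower bound).** For all integers $d_1,\dots,d_n\ge1$, there is a problem with $\sum_i2^{d_i}$ leaves and section dimensions at most $d_i$ with the following property. For every $T$ and every learner, some product law gives
$$
\mathrm{Reg}(T)\ge\tfrac1{400}\min\Big\{T,\sqrt{T\textstyle\sum_id_i}\Big\}.
$$

**Discussion.** Take $d_i=\lfloor\log_2(M/n)\rfloor$ in Theorem 4. For $M\ge2n$, the minimax regret over problems with at most $M$ leaves is then $\min\{T,\sqrt{nT\log M}\}$ up to powers of $\log(nT)$, for every $T$. The lower bound is essentially that of Chen, He and Zhang [8] for grouped bandits. The upper bound is our contribution.

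Algorithm 2 does not need to know the $d_i$. For real inputs with simple level sets, Theorem 3 has the same form as the bound of [12]. Their $s_i$ refers to the tables of their own algorithm, so we do not claim a term-by-term comparison.

## 6 Examples

In each row below, the inputs may be vectors or any other objects, and the reward is an arbitrary known function in $[0,1]$. Sample bounds are for constant $\delta$.

| Problem | $M$ | Samples | Regret |
|---|---|---|---|
| Optimal stopping with path-dependent payoffs | $n$ | $O(\log n/\varepsilon^2)$ | $\widetilde O(\sqrt{nT})$ |
| Adaptively probing $k$ of $n$ inputs | $\le n^k$ | $O(k\log n/\varepsilon^2)$ | $\widetilde O(\sqrt{nkT})$ |
| Online allocation with $A$ choices per arrival | $\le A^n$ | $O(n\log A/\varepsilon^2)$ | $\widetilde O(n\sqrt{T\log A})$ |

Theorem 1 also covers time-inhomogeneous tabular MDPs with a generative model, a fixed initial state, horizon $H$, $A$ actions, and any trajectory reward in $[0,1]$. Let $X_h$ list one successor for every state-action pair at step $h$, and let the $h$-th action probe $X_h$. By induction, the tables depend on $x$ only through the trajectory, so the greedy policy can be run in the MDP. Thus $64(H\log A+\log(2/\delta))/\varepsilon^2$ samples per transition row suffice, with no bound on the number of successors.

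## 7 Conclusion

With independent inputs, the worst-case cost of learning an adaptive policy is determined by the number of action sequences and, under semi-bandit feedback, the number of inputs. We identified this cost up to a constant in the sample model and up to logarithms in the semi-bandit model.

**Limitations and Future Directions.** The results are statistical. Exact backward induction can take exponential time, and our proofs do not allow black-box approximation algorithms. We assume finite action sets, although the bound in terms of $D$ does not depend on their size. The logarithmic factors in Theorem 3 are not optimized. We do not address reward-only feedback, which is a separate question of [12].

## References

[1] A. Agarwal, R. Ghuge, V. Nagarajan. Semi-bandit learning for monotone stochastic optimization. FOCS, 2024.

[2] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

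[3] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[4] Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics*, 2016.

[5] G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

[6] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[7] D. Brown, J. Smith, P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

[8] H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. ICML, 2024.

[9] C. Cortes, S. Greenberg, M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. *Annals of Mathematics and Artificial Intelligence*, 2019.

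[10] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[11] C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. COLT, 2021.

[12] T. Harada, Y. Kawase, H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] R. Holzman, S. Moran, A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

[15] T. Hu, R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

[16] B. Jin, T. Kesselheim, W. Ma, S. Singla. Sample complexity of posted pricing for a single item. NeurIPS, 2024.

[17] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

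[18] C. Lu, H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

[19] N. Merlis. Reinforcement learning with lookahead information. NeurIPS, 2024.

[20] A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 2006.

[21] Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.

[22] Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

## Roadmap for the appendix

- Appendix A discusses related work and the origins of our techniques.
- Appendices B and C prove Lemma 1 and Proposition 1.
- Appendices D and E prove the sample bounds.
- Appendices F and G prove the regret bounds.

## A Related Work

**Learning with product distributions.** Guo et al. [11] analyze the product of empirical marginals through Hellinger distance. Holzman, Moran and Shlimovich [14] characterize uniform estimation by the VC dimension on axis-parallel lines. Our section dimension is a relative of their notion, applied to continuation values. Particular problems can be easier than the general bound. For example, the standard prophet problem has sample complexity independent of $n$ [16].

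**Sample-based dynamic programming.** Algorithm 1 is the usual sample average approximation. The analyses of multistage programs [20] and sparse sampling [17] also avoid support sizes, but they divide the error among stages and use scenario trees whose size is exponential in the depth. Theorem 1 reuses one sample throughout and has no separate dependence on the depth. Bounding all policies by a maximum taken with knowledge of $X$ is an information relaxation in the sense of [7].

**Semi-bandit learning.** The closest work is [12], which also uses optimistic dynamic programming and level sets. Merlis [19] obtains support-free bounds for vector-valued lookahead in finite-state MDPs. Here the relevant state may be the entire history of observations.

**Borrowed techniques.** Certifying a Bellman recursion before policy selection, and dominating many models by one robust recursion, follow Lu and Yi [18]. Total-variance arguments are standard [3]. Counting sequences of rounded sample sizes is the profile method of [21]. That method uses a fixed order of layers, which is unavailable when inputs are probed in an adaptive order. Lemma 5 removes this requirement, in the spirit of decoupling [10] and subsampling for adaptive data analysis [5]. The passage from level sets to variance bounds follows the theory of weak VC-major classes [4].

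## B Proof of Lemma 1

Part (a) holds at the leaves. Suppose it holds at a child $v$ of $u$. The operator $Q_v$ integrates out the only possible coordinate in $I(v)\setminus I(u)$. So $Q_vV_v+b_v$ depends only on $x_{I(u)}$ and $(Q_j,b_j)_{j\notin I(u)}$. By (1), the claim holds at $u$.

For (b), the event that $\pi$ visits $v$ depends only on $X_{I(v^-)}$, and $i(v)\notin I(v^-)$. By independence, $\mathbb E^\pi\sum_vP_vf_v=\mathbb E^\pi\sum_vf_v$. The right side of (2) therefore telescopes.

For (c), apply (2) with $Q$ in place of $P$ and $f_v=V_v^{Q,0}$. Every summand is nonnegative, and all vanish for the greedy policy. ∎

## C Proof of Proposition 1

We first bound a single backup and then multiply along a path. Put $m=\lfloor N/2\rfloor$ and $\kappa=\lambda m/4$.

**Lemma 2 (One backup).** Let $f$ take values in $[0,1]$, and let $\widehat\mu$ be the empirical law of $N$ independent draws $Z_1,\dots,Z_N$ from $\mu$. Then
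$$
\mathbb E\exp\big(\kappa[\phi(\widehat\mu f)-\mu\phi(f)]\big)\le1.
$$

*Proof.* Let $s^2=\mathrm{Var}_\mu f$. For $k\le m$, put $\xi_k=(f(Z_{2k-1})+f(Z_{2k}))/2$ and $Y_k=\phi(\xi_k)-\mu\phi(f)$. Then $\mathbb EY_k=-\lambda s^2/2$. Since $\phi$ is $2$-Lipschitz on $[0,1]$, we have $\mathrm{Var}\,Y_k\le2s^2$ and $|Y_k-\mathbb EY_k|\le2$. The inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$
\mathbb Ee^{\lambda Y_k/4}\le\exp\big(-\lambda^2s^2/8+2s^2\lambda^2/16\big)=1.
$$
The mean $\widehat\mu f$ is the average of $\frac1m\sum_k\xi_k$ over all permutations of the sample. Both $\phi$ and the exponential are convex. So the random variable in the lemma is at most the average of $\exp(\frac\lambda4\sum_kY_k)$ over permutations. Each term of this average has expectation at most one. ∎

Fix $x$ and a leaf $z$. Let $v_1,\dots,v_p$ be the probing nodes on its path, in order, with inputs $i_1,\dots,i_p$. All other nodes have $\Delta_v=0$. By Lemma 1(a), the function $y\mapsto\widehat V_{v_k}(x_{-i_k},y)$ does not use the samples of $i_1,\dots,i_k$.

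In the product $\prod_ke^{\kappa\Delta_{v_k}(x)}$, the sample of $i_1$ therefore occurs only in the first factor. By Lemma 2, integrating over that sample bounds this factor by one. Repeating with $i_2,\dots,i_p$ shows that the product has expectation at most one. Jensen's inequality and Fubini's theorem now give
$$
\mathbb Ee^{\kappa\mathcal E}\le\mathbb E_X\sum_z\mathbb E\exp\Big(\kappa\sum_{o\neq v\preceq z}\Delta_v(X)\Big)\le M.
$$
Markov's inequality proves (3).

For (4), apply (2) with $f_v=\phi(\widehat V_v)$:
$$
\phi(\widehat V_o)-\mathbb E_X\phi\big(R_{z_\pi(X)}(X)\big)
=\mathbb E^\pi\sum_v\big[\phi(\widehat V_{v^-})-\phi(\widehat P_v\widehat V_v)+\Delta_v\big].
$$
The left side is at least $\widehat V_o-J_P(\pi)-\lambda$. On the right, $\mathbb E^\pi\sum_v\Delta_v\le\mathcal E$. At visited nodes $\widehat V_{v^-}\ge\widehat P_v\widehat V_v$, so the Lipschitz bound on $\phi$ gives (4). ∎

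## D Proof of Theorem 1

We compare $\widehat V_o$ first with the value of the output and then with the optimum. Put $\ell=\log(2M/\delta)$ and $m=\lfloor N/2\rfloor\ge N/3$.

**Step 1: Certify the output.** Take $\lambda=2\sqrt{\ell/m}\le\sqrt3\,\varepsilon/4$. By Proposition 1, with probability at least $1-\delta/2$,
$$
J_P(\widehat\pi)\ge\widehat V_o-2\lambda\ge\widehat V_o-0.87\varepsilon.
$$

**Step 2: Compare with an optimal policy.** Fix a policy $\pi^\star$ that is optimal for $P$. Lemma 1(c) gives $\widehat V_o\ge J_{\widehat P}(\pi^\star)$.

Permute the $N$ samples of each input separately. Every such rearrangement gives $N$ independent draws from $P$, and $J_{\widehat P}(\pi^\star)$ is the average of the corresponding sample means of the reward of $\pi^\star$. By convexity, it obeys Hoeffding's moment generating function bound for one sample mean [13]. Hence, with probability at least $1-\delta/2$,
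$$
J_{\widehat P}(\pi^\star)\ge J^\star-\sqrt{\ell/(2N)}\ge J^\star-0.09\varepsilon.
$$
A union bound completes the proof. ∎

## E Proof of Theorem 2

Let $\mu_0$ be uniform on $\{0,1\}^{2^d}$, where $d\ge1$. Let $\mu_j$ be the law with independent bits in which bit $j$ has mean $1/2+\gamma$ and the others are fair. Here $0<\gamma\le1/4$.

**Lemma 3 (A hidden biased bit).** If $|\mathcal J|=2^{d-1}$ and $h\gamma^2\le d/128$, then the total variation distance between $\mu_0^{\otimes h}$ and $|\mathcal J|^{-1}\sum_{j\in\mathcal J}\mu_j^{\otimes h}$ is at most $1/8$.

*Proof.* Under $\mu_0^{\otimes h}$, the likelihood ratios for different $j$ are independent. Each has mean one and second moment $(1+4\gamma^2)^h\le e^{d/32}$. So the $\chi^2$ divergence of the mixture is at most
$$
2^{1-d}(e^{d/32}-1)\le2^{1-d}(d/32)e^{d/32}\le1/16.
$$
Total variation is at most $\frac12\sqrt{\chi^2}$. ∎

Take $d=\lfloor\log_2M\rfloor$, $\gamma=2\varepsilon$, and one input in $\{0,1\}^{2^d}$. Action $j$ probes the input, ends the process, and earns bit $j$. Under $\mu_j$, only action $j$ is $\varepsilon$-optimal.

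Split the actions into two halves. Under $\mu_0$, some half $\mathcal J$ contains the output with probability at most $1/2$. If $N\le d/(512\varepsilon^2)$, Lemma 3 bounds the average success probability over $j\in\mathcal J$ by $5/8$. Hence $N>d/(512\varepsilon^2)$.

Also $\mathrm{KL}(\mu_1\|\mu_2)=\gamma\log\frac{1+2\gamma}{1-2\gamma}\le32\varepsilon^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-32N\varepsilon^2}$, so $N\ge\log(1/(4\delta))/(32\varepsilon^2)$. The larger of the two bounds proves the theorem. ∎

## F Proof of Theorem 3

We proceed in five steps: we decompose the regret, prove optimism, control the local errors, bound one round, and sum over rounds. Put
$$
B=D\Lambda^3+n\Lambda^5,\qquad\eta=\sqrt{B/T},\qquad\alpha=e^{-\Lambda}=\frac1{4nT}.
$$
We may assume $\eta\le1/4$, since otherwise $\mathrm{Reg}(T)\le T\le4\sqrt{BT}$. Then $\beta\ge2\Lambda\ge1$.

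**Step 1: Decompose the regret.** Draw all streams $Z_{i,c}$ in advance, independently, and let successive probes of input $i$ read its two streams alternately. Let $\mathcal F_{t-1}$ be the history before round $t$. Given $\mathcal F_{t-1}$, the next unread entries have joint law $P$. This process therefore has the same law as the original one.

Put $K=\lfloor\log_2T\rfloor$ and $\mathcal N=\{1,2,4,\dots,2^{K-1}\}$, so that $K+1\le1.5\Lambda$. A *profile* is a vector $\mathbf N\in(\{0\}\cup\mathcal N)^n$. For every profile and every $\sigma$, the streams define a table $V^{\mathbf N,\sigma}$ and its greedy policy $\pi^{\mathbf N,\sigma}$. At the realized profile $\mathbf N^t$, these are $\mathcal F_{t-1}$-measurable for each $\sigma$. Thus
$$
\mathrm{Reg}(T)\le T\,\mathbb E\max_{\mathbf N,\sigma}\big(J^\star-V_o^{\mathbf N,\sigma}\big)+\mathbb E\sum_tG_t,
\qquad
G_t=\mathbb E_\sigma\big[V_o^{\mathbf N^t,\sigma}-J_P(\pi^{\mathbf N^t,\sigma})\big]. \tag{5}
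$$
Here and below, a subscript $\sigma$ or $X$ means integration over a uniform $\sigma$ or an independent $X\sim P$, with the streams and the realized run held fixed.

**Step 2: Prove optimism for all profiles.** One robust table bounds all the tables $V^{\mathbf N,\sigma}$ from below. This gives the next lemma, proved in Appendix F.1.

**Lemma 4 (Uniform optimism).** $\ \mathbb E\max_{\mathbf N,\sigma}(J^\star-V_o^{\mathbf N,\sigma})\le2\Lambda/\beta+1/T$.

**Step 3: Control the local errors.** Let $\mathcal H_i(\mathbf N,\sigma,x)$ consist of the sets
$$
\{y:V_v^{\mathbf N,\sigma}(x_{-i},y)\ge j/T\},\qquad v\text{ probes }i,\quad j\in[T],
$$
and their complements. By Lemma 1(a), this family depends neither on $\sigma_i$ nor on the streams of $i$. By Sauer's lemma, it has at most $\Pi_i=2T(T+1)^{d_i}$ traces on any set of at most $T$ points of $\mathcal X_i'$.

We use the relative Vapnik–Chervonenkis inequalities ([6, Theorem 5.1]; see also [9]). Suppose a family has at most $\Pi$ traces on any $2N$ points, and $\widehat\mu$ is the empirical law of $N$ independent draws from $\mu$. Then each of
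$$
\sup_F\frac{\mu(F)-\widehat\mu(F)}{\sqrt{\mu(F)}},\qquad
\sup_F\frac{\widehat\mu(F)-\mu(F)}{\sqrt{\widehat\mu(F)}}
$$
exceeds $r>0$ with probability at most $4\Pi e^{-Nr^2/4}$. Terms with zero denominator are omitted. It follows that $W=\frac N8\sup_F(\sqrt{\widehat\mu(F)}-\sqrt{\mu(F)})^2$ satisfies $\mathbb P(W>w)\le8\Pi e^{-2w}$, and so
$$
\mathbb Ee^W\le1+8\Pi\le9\Pi. \tag{6}
$$

Let $\mathfrak C$ be the set of maximal chains of profiles in the coordinatewise order. Each chain has $nK+1$ members, and $|\mathfrak C|\le n^{nK}$. For $\mathcal C\in\mathfrak C$ and $c\in\{0,1\}$, define
$$
W_{i,c}(\mathcal C,\sigma,x)=\max_{\mathbf N\in\mathcal C,\;N_i\ge1}\ \max_{F\in\mathcal H_i(\mathbf N,\sigma,x)}\frac{N_i}8\Big(\sqrt{\widehat P_i^{N_i,c}(F)}-\sqrt{P_i(F)}\Big)^2,
$$
with an empty maximum equal to zero. Note that $2N_i\le T$. By (6), integrating over stream $Z_{i,c}$ alone gives
$$
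\mathbb E_{Z_{i,c}}e^{W_{i,c}}\le9(nK+1)\Pi_i\le e^{\Gamma_i},\qquad\Gamma_i=(d_i+3)\Lambda.
$$

A separate union bound for each input would pay $\log|\mathfrak C|$ a total of $n$ times. The next lemma pays it only $O(\Lambda)$ times. Its proof is in Appendix F.2.

**Lemma 5 (Decoupling by random halves).** Fix $c\in\{0,1\}$. Suppose that bounded variables $W_i(\mathcal C,\sigma,x)\ge0$ satisfy the following conditions.

1. $W_i$ does not depend on $\sigma_i$.
2. It uses only the streams $Z_{i,c}$ and $(Z_{j,\sigma_j})_{j\ne i}$.
3. $\mathbb E_{Z_{i,c}}e^{W_i}\le e^{\Gamma_i}$ for all values of the other streams.

Let $w_i(\mathcal C)$ be the smallest $w\ge0$ with $\mathbb P_{\sigma,X}(W_i(\mathcal C,\sigma,X)>w)\le\alpha$. Then
$$
\mathbb E\max_{\mathcal C\in\mathfrak C}\sum_iw_i(\mathcal C)\le2\sum_i\Gamma_i+n\log\frac2\alpha+32\log\frac1\alpha\,\log|\mathfrak C|.
$$

Apply the lemma to $W_{i,0}$ and to $W_{i,1}$, and call the resulting quantiles $w_{i,c}(\mathcal C)$. The realized profiles are nondecreasing, so they all lie in some maximal chain $\mathcal C^\star$. With $w_i=\max_cw_{i,c}(\mathcal C^\star)$, we obtain
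$$
\mathbb E\sum_iw_i=O(D\Lambda+n\Lambda^3)=O(B/\Lambda^2). \tag{7}
$$

**Step 4: Bound one round.** The next lemma converts level-set errors into a variance bound. It is proved in Appendix F.3.

**Lemma 6 (From level sets to variance).** Let $f$ take values in $[0,1]$. Suppose $(\sqrt{\widehat\mu(F)}-\sqrt{\mu(F)})^2\le\rho$ whenever $F$ or its complement equals $\{f\ge j/T\}$ for some $j\in[T]$. Then, for $\eta\in(0,1]$,
$$
(\widehat\mu-\mu)f\le\eta\,\mathrm{Var}_\mu f+\frac{3\rho\log(eT)}\eta+\frac3T.
$$

Fix $t$ and $\sigma$, and write $V=V^{\mathbf N^t,\sigma}$ and $\pi=\pi^{\mathbf N^t,\sigma}$. At a node visited by $\pi$, put $e_v=V_{v^-}-P_vV_v$. If $v$ probes nothing, then $e_v=0$. If $v$ probes $i$, then $e_v\le1$, and when $N_i^t\ge1$ we also have
$$
e_v\le\big(\widehat P_i^{N_i^t,\sigma_i}-P_i\big)V_v+\beta/N_i^t.
$$

Let $\mathcal B_i$ be the set of pairs $(\sigma,x)$ with $W_{i,\sigma_i}(\mathcal C^\star,\sigma,x)>w_i$. Then $\mathbb P_{\sigma,X}(\mathcal B_i)\le2\alpha$. If $N_i^t\ge1$, Lemma 6 applies outside $\mathcal B_i$ with $\rho=8w_i/N_i^t$. Since $\beta\ge1$, in every case
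$$
(e_v)_+\le\eta\,\mathrm{Var}_vV_v+\frac{a_i}{N_i^t\vee1}+\frac3T+\mathbb 1_{\mathcal B_i},
\qquad a_i=\beta+\frac{24\Lambda w_i}\eta. \tag{8}
$$

Applying (2) with $f_v=V_v^2$ gives
$$
\mathbb E^\pi\sum_v\mathrm{Var}_vV_v\le1+\mathbb E^\pi\sum_v\big[V_{v^-}^2-(P_vV_v)^2\big]\le1+2\,\mathbb E^\pi\sum_v(e_v)_+. \tag{9}
$$
Applying (2) with $f_v=V_v$ gives $V_o-J_P(\pi)=\mathbb E^\pi\sum_ve_v$.

Let $q_{t,i}$ be the conditional probability, given $\mathcal F_{t-1}$, that round $t$ probes $i$. Sum (8) along the path, average over $X$ and $\sigma$, and insert (9). Because $2\eta\le1/2$, rearranging yields
$$
G_t\le2\eta+2\sum_i\frac{a_i\,q_{t,i}}{N_i^t\vee1}+\frac{7n}T. \tag{10}
$$
This holds for every realization of the run, so it does not matter that $a_i$ depends on later rounds.

**Step 5: Sum over rounds.** Let $\xi_{t,i}=\mathbb 1\{\text{round }t\text{ probes }i\}/(N_i^t\vee1)$. Input $i$ is probed at most $2(N\vee1)$ times while $N_i^t=N$. Hence $\sum_t\xi_{t,i}\le2(K+1)\le3\Lambda$.

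Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{s\le t}\big(\frac12\mathbb E[\xi_{s,i}\mid\mathcal F_{s-1}]-\xi_{s,i}\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-n\alpha$,
$$
\sum_t\frac{q_{t,i}}{N_i^t\vee1}\le8\Lambda\qquad\text{for all }i.
$$
On the complementary event we use $\sum_tG_t\le T$. Then (10) and (7) give
$$
\mathbb E\sum_tG_t\le1+2\eta T+7n+16\Lambda\Big(n\beta+\frac{24\Lambda}\eta\,\mathbb E\sum_iw_i\Big)=O(\sqrt{BT}).
$$
By Lemma 4, the first term of (5) is at most $2\Lambda\sqrt{nT}+1$. This proves the theorem. ∎

### F.1 Proof of Lemma 4

Fix an optimal policy $\pi^\star$. For a node $v$ that probes $i$, define the robust backup
$$
\mathsf L_vf=\min\Big\{P_if,\ \min_{N\in\mathcal N,\;c\in\{0,1\}}\big(\widehat P_i^{N,c}f+\beta/N\big)\Big\}.
$$
Let $\mathsf L_v$ be the identity at other nodes. Set $U_z=R_z$ at the leaves, and $U_u(x)=\mathsf L_vU_v(x)$ with $v=\pi^\star_u(x)$.

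Backward induction gives three facts. The table $U$ takes values in $[0,1]$. The function $U_v$ does not use the streams of the inputs in $I(v)$. Finally, $U\le V^{\mathbf N,\sigma}$ for all $\mathbf N$ and $\sigma$; when $N_i=0$ this uses that the clipped backup in (1) equals one.

Put $\lambda=2\Lambda/\beta\le1$. For a fixed $f$ with values in $[0,1]$ and $Z\sim P_i$, we have $\mathbb Ee^{\lambda(P_if-f(Z))}\le e^{\lambda^2\mathrm{Var}f}$. Therefore
$$
\mathbb P\big((P_i-\widehat P_i^{N,c})f>\lambda\,\mathrm{Var}f+\beta/N\big)\le e^{-\lambda\beta}=e^{-2\Lambda}.
$$
Fix $x$. The path of $\pi^\star$ on $x$ does not depend on the streams. At each of its probing nodes, condition on the streams of the other inputs and take a union bound over $(N,c)$. Except with probability $2Ke^{-2\Lambda}$,
$$
P_vU_v(x)-U_{v^-}(x)\le\lambda\,\mathrm{Var}_vU_v(x).
$$
The left side is always at most one.

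Along the path of $\pi^\star$ we have $0\le U_{v^-}\le P_vU_v$. So (2) with $f_v=U_v^2$ gives
$$
\mathbb E^{\pi^\star}\sum_v\mathrm{Var}_vU_v\le\mathbb E^{\pi^\star}\sum_v\big(P_vU_v^2-U_{v^-}^2\big)\le1.
$$
Now apply (2) with $f_v=U_v$ and average over the streams:
$$
\mathbb E[J^\star-U_o]\le\lambda+2nKe^{-2\Lambda}\le\lambda+1/T.
$$
The lemma follows from $U_o\le V_o^{\mathbf N,\sigma}$. ∎

### F.2 Proof of Lemma 5

We fix a small random part of $\sigma$. This makes some of the errors independent, and it leaves rare events nearly as likely as before.

**Step 1: Create independence.** Put $\theta=1/(8\log(1/\alpha))$. Let $S$ contain each $i\in[n]$ independently with probability $\theta$, and let $\tau\in\{0,1\}^n$ be uniform. Draw them independently of each other and of the streams. Define
$$
S_c=\{i\in S:\tau_i\ne c\},\qquad
L_i(\mathcal C)=\log\mathbb E_{\sigma,X}\big[e^{W_i(\mathcal C,\sigma,X)}\,\big|\,\sigma_S=\tau_S\big]\ge0.
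$$

Fix $S$, $\tau$ and $\mathcal C$. Under the conditioning, $\sigma_j\ne c$ for every $j\in S_c$. By condition 2, $L_i$ does not use $Z_{j,c}$ for any $j\in S_c\setminus\{i\}$. Given all streams other than $(Z_{j,c})_{j\in S_c}$, the variables $(L_i)_{i\in S_c}$ are therefore independent. Condition 3 gives
$$
\mathbb E\exp\sum_{i\in S_c}(L_i-\Gamma_i)\le1.
$$
By Jensen's inequality, $\mathbb E\max_{\mathcal C}\sum_{i\in S_c}(L_i-\Gamma_i)\le\log|\mathfrak C|$. Averaging over $(S,\tau)$ yields
$$
\mathbb E\max_{\mathcal C}\ \mathbb E_{S,\tau}\sum_{i\in S_c}L_i(\mathcal C)\le\log|\mathfrak C|+\frac\theta2\sum_i\Gamma_i. \tag{11}
$$

**Step 2: Recover the quantiles.** Now fix the streams, $\mathcal C$ and $i$. The event $E=\{W_i\ge w_i\}$ has $\mathbb P_{\sigma,X}(E)\ge\alpha$ and does not depend on $\sigma_i$. Let $\nu$ be the law of $\sigma_{-i}$ given $E$. Its density with respect to the uniform law is at most $1/\alpha$, so $\mathrm{KL}(\nu\|\mathrm{unif})\le\log(1/\alpha)$.

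Let $\nu_{S'}$ be the marginal of $\nu$ on $S'=S\setminus\{i\}$. The chain rule, and the fact that conditioning reduces entropy, give
$$
\mathrm{KL}(\nu_{S'}\|\mathrm{unif})\le\sum_{j\in S'}\big[\log2-\mathrm H_\nu(\sigma_j\mid\sigma_{[j-1]\setminus\{i\}})\big].
$$
The right side has expectation $\theta\,\mathrm{KL}(\nu\|\mathrm{unif})\le1/8$ over $S'$. The density of $\nu_{S'}$ is
$$
h(\tau)=\mathbb P_{\sigma,X}(E\mid\sigma_{S'}=\tau_{S'})\big/\mathbb P_{\sigma,X}(E).
$$
Pinsker's and Jensen's inequalities give $\mathbb E_{S',\tau}(1-h)_+\le1/4$. Hence $h>1/2$ with probability at least $1/2$.

When $h>1/2$, the conditional probability of $E$ is at least $\alpha/2$, so $L_i\ge w_i-\log(2/\alpha)$. The event $\{i\in S_c\}$ has probability $\theta/2$ and is independent of $(S',\tau_{S'})$. Since $L_i\ge0$,
$$
\mathbb E_{S,\tau}\big[\mathbb 1\{i\in S_c\}L_i(\mathcal C)\big]\ge\frac\theta4\Big(w_i(\mathcal C)-\log\frac2\alpha\Big).
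$$
Sum over $i$, insert into (11), and multiply by $4/\theta$. ∎

### F.3 Proof of Lemma 6

Put $\bar f=\mu f$ and $r_j=|j/T-\bar f|$. Let $F_j=\{f\ge j/T\}$ if $j/T>\bar f$, and $F_j=\{f<j/T\}$ otherwise. Since $0\le f-\frac1T\sum_j\mathbb 1\{f\ge j/T\}\le1/T$,
$$
(\widehat\mu-\mu)f\le\frac1T+\frac1T\sum_{j=1}^T|\widehat\mu(F_j)-\mu(F_j)|.
$$
At most two indices have $r_j<1/T$, and they contribute at most $2/T$. For the other indices,
$$
|\widehat\mu(F_j)-\mu(F_j)|\le2\sqrt{\rho\,\mu(F_j)}+\rho\le\eta r_j\,\mu(F_j)+\frac\rho{\eta r_j}+\rho.
$$
From now on we sum only over these indices.

On each side of $\bar f$, the $k$-th smallest $r_j$ is at least $k/T$. Hence $\frac1T\sum_j1/r_j\le2\log(eT)$. A point $y$ lies in $F_j$ only for indices on one side of $\bar f$ with $r_j\le|f(y)-\bar f|$. There are at most $T|f(y)-\bar f|$ such indices, so $\frac1T\sum_jr_j\mu(F_j)\le\mathrm{Var}_\mu f$. Adding these bounds proves the lemma. ∎

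## G Proof of Theorem 4

Let $X_i\in\{0,1\}^{2^{d_i}}$. Action $(i,j)$ probes input $i$, ends the round, and earns bit $j$ of $X_i$. Only $2^{d_i}$ nodes probe $i$, so its section dimension is at most $d_i$. Put $D=\sum_id_i$ and $\gamma=\min\{1/4,\sqrt{D/(512T)}\}$.

First let all bits be independent and fair, and let $T_i$ count the probes of input $i$. Some $i$ has $\mathbb ET_i\le Td_i/D$. With $h=\lfloor4Td_i/D\rfloor$, Markov's inequality gives $\mathbb P(T_i>h)\le1/4$.

Split the actions of this input into two halves. One half $\mathcal J$ is played at most $T/2$ times with probability at least $1/2$. So the event
$$
E=\{T_i\le h\ \text{ and }\ \mathcal J\text{ is played at most }T/2\text{ times}\}
$$
has probability at least $1/4$. It is determined by the first $h$ observations of input $i$, the other inputs, and the learner's randomness.

Now raise the mean of a uniformly chosen bit in $\mathcal J$ to $1/2+\gamma$. Since $h\gamma^2\le d_i/128$, Lemma 3 shows that $E$ has probability at least $1/8$ for some choice of the bit. On $E$, at least $T/2$ rounds use an action whose value is $J^\star-\gamma$. Therefore
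$$
\mathrm{Reg}(T)\ge\frac{\gamma T}{16}\ge\frac1{400}\min\{T,\sqrt{DT}\}.\qquad∎
$$
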